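# Interactions between Knowledge and Time up to Renaming: A General Completeness Theorem for Monodic First-Order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantified interpreted system has a property such as perfect recall or no learning *up to renaming* if its quotient by a group of symmetries has that property. We prove that, on this reading, every axiomatisation of a propositional logic of knowledge and linear time by axiom schemes over the standard base system lifts to the whole monodic fragment, without equality or common knowledge. The class of frames is arbitrary, and the interaction axioms are instantiated with sentences. For the standard synchronous classes, except those combining no learning with a unique initial state, knowledge may even be applied to formulas with any number of free variables. For monadic monodic formulas, satisfiability costs at most one exponential more than in the propositional case. It is 3EXPTIME-complete for one agent with perfect recall up to renaming, and 2EXPSPACE-complete for one synchronous agent with no learning up to renaming. The restriction to sentences is necessary: the completeness results previously stated for literal perfect recall and no learning do not hold.

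## 1. Introduction

What an agent can come to know depends on what it remembers. In propositional logics for multi-agent systems, assumptions about memory are captured by axioms that relate knowledge to time (Fagin, Halpern, Moses, & Vardi, 1995). Systems that handle an unbounded supply of requests, users or documents call for quantifiers as well. It is then natural to ask whether the propositional theory survives in the *monodic* fragment, where a modal operator governs at most one free variable.

With quantifiers, two kinds of memory come apart. An agent may remember *what* has happened, and it may also remember *to whom*. Consider an agent that stores its current database together with an anonymised copy of every earlier one. It recalls that some request was refused yesterday, and it knows which requests are pending now. It need not know whether a given pending request is the one that was refused. We say that this agent has perfect recall *up to renaming*.

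We show that for this kind of memory the propositional theory lifts to the full monodic language, by one argument that covers all classes of frames. Requiring the interaction axioms to hold for even one free variable destroys axiomatisability.

### 1.1 State of the Art

Halpern and Vardi (1989) classified propositional logics of knowledge and time according to perfect recall, no learning, synchronicity and unique initial states. Halpern, van der Meyden, and Vardi (2004) gave complete axiomatisations.

Hodkinson, Wolter, and Zakharyaschev (2000) showed that first-order temporal logic is not recursively enumerable with two variables, and that many monodic fragments are decidable. Monodic calculi are known for time (Wolter & Zakharyaschev, 2002), for knowledge (Sturm, Wolter, & Zakharyaschev, 2000), and for their combination without interaction (Belardinelli & Lomuscio, 2011). Kontchakov, Shkatov, and Wolter (2026) proved general transfer theorems for fusions of equality-free one-variable modal logics. A fusion, however, has no axioms linking its components.

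The closest work is that of Belardinelli and Lomuscio (2012), who posed the question of lifting the interaction axioms to the monodic fragment. Their Theorem 2 states that the monodic instances of these axioms are complete for the corresponding quantified interpreted systems. We show in Section 3.1 that this fails for every one of their classes with perfect recall or no learning. Their question therefore needs a different answer.

Quotients by data symmetries have been used in temporal-epistemic model checking by Cohen, Dam, Lomuscio, and Qu (2009). Invariance under renaming also underlies the abstractions of Belardinelli, Lomuscio, and Patrizi (2014). We use such quotients to state assumptions about memory.

### 1.2 The Present Contribution

We read all frame conditions up to renaming, and work without equality, function symbols or common knowledge. We obtain three results.

1. Any set of schemes that axiomatises a class of frames over the standard propositional base system yields a complete calculus for the monodic language (Theorem 1). Knowledge and time may both be applied to open formulas, and nested freely.
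2. For six of the eight standard synchronous classes, completeness holds when only the *temporal* operators are monodic (Theorem 2).
3. Decidability transfers for monadic monodic formulas, at the cost of one exponential. This cost is unavoidable (Theorem 3).

Types and surrogates come from the quasimodel method (Hodkinson et al., 2000). The use of a completeness theorem as a black box follows work on combined logics (Kracht & Wolter, 1991; Finger & Gabbay, 1992).

The main obstacle is that a propositional model need not fulfil the eventualities of individuals. An automaton can check this condition, but its states are not formulas of the language, so they cannot occur in a derivation. The new ingredient, in Lemmas 2 and 3, is a finite family of *provable sentences* that enforces the condition. Its layered form is reminiscent of the ranking argument of Kupferman and Vardi (2001).

#### 1.2.1 Structure of the Paper

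Section 2 defines the languages and the semantics. Section 3 presents the calculi and the main theorems. Sections 4 and 5 prove completeness, and Section 6 treats complexity. Section 7 concludes.

## 2. First-Order Temporal-Epistemic Logics

### 2.1 Languages

Fix agents $1,\dots,m$, with $m\ge1$. Terms are variables or constants. Predicates have any arity, and those of arity 0 are called *letters*. Formulas are given by
$$\phi ::= P(t_1,\dots,t_k)\mid\neg\phi\mid\phi\to\phi\mid\forall x\phi\mid\bigcirc\phi\mid\phi\,\mathcal U\phi\mid K_i\phi .$$
We use the usual abbreviations, including $F\phi=\top\,\mathcal U\phi$, $G\phi=\neg F\neg\phi$ and $\bar K_i\phi=\neg K_i\neg\phi$. Formulas that differ only in the names of bound variables are identified. A *sentence* has no free variables, but may contain constants. The *depth* of a formula is its greatest nesting of epistemic operators.

**Definition 1.** *The language $\mathcal L^T_m$ consists of the formulas in which every subformula $\bigcirc\psi$ or $\psi\,\mathcal U\chi$ has at most one free variable. The monodic language $\mathcal L^1_m$ imposes the same restriction on subformulas $K_i\psi$ as well. A formula is* monadic *if its predicates have arity at most one.*

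### 2.2 Quantified Interpreted Systems

A *frame* is a tuple $\mathcal F=\langle R,\sim_1,\dots,\sim_m\rangle$. Here $R$ is a non-empty set of *runs*, and each $\sim_i$ is an equivalence relation on the set $R\times\mathbb N$ of *points*. For $p=(r,n)$ we write $p+k$ for $(r,n+k)$.

**Definition 2.** *A frame has one of the following properties if the stated condition holds for every agent $i$.*

- Synchronicity *(sync): $(r,n)\sim_i(r',n')$ implies $n=n'$.*
- Perfect recall *(pr): if $(r,n+1)\sim_i(r',n')$ and $(r,n)\not\sim_i(r',n')$, then for some $k<n'$ we have $(r,n)\sim_i(r',k)$, and $(r',k')\sim_i(r',n')$ whenever $k<k'\le n'$.*
- No learning *(nl): if $(r,n)\sim_i(r',n')$ and $(r,n+1)\not\sim_i(r',n')$, then for some $k>n'$ we have $(r,n+1)\sim_i(r',k)$, and $(r',k')\sim_i(r',n')$ whenever $n'\le k'<k$.*
- Unique initial state *(uis): $(r,0)\sim_i(r',0)$ for all $r,r'$.*

*For $X\subseteq\{pr,nl,sync,uis\}$, the class of frames with the properties in $X$ is $\mathcal C^X_m$.*

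In a synchronous frame, perfect recall says that $(r,n+1)\sim_i(r',n+1)$ implies $(r,n)\sim_i(r',n)$. No learning is the converse implication.

A *quantified interpreted system* (QIS) is a triple $\mathcal P=\langle\mathcal F,D,I\rangle$, where $D$ is a non-empty domain. The interpretation $I$ gives each constant a value $I(c)\in D$, and each predicate a relation $I(P,p)$ on $D$ at each point $p$. Satisfaction $(\mathcal P,p,\sigma)\models\phi$ under an assignment $\sigma$ is classical for atoms, connectives and quantifiers. The modal clauses are:

- $\bigcirc\psi$ holds at $p$ iff $\psi$ holds at $p+1$;
- $\psi\,\mathcal U\chi$ holds at $p$ iff, for some $k\ge0$, $\chi$ holds at $p+k$ and $\psi$ holds at $p+l$ for $0\le l<k$;
- $K_i\psi$ holds at $p$ iff $\psi$ holds at every $p'\sim_ip$.

**Remark 1.** We attach interpretations to points, as do Halpern et al. (2004). Belardinelli and Lomuscio (2012) attach them to global states. The validities are the same, since we may take $\sim_i$-classes as local states and points as states of the environment.

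To obtain a single initial global state, put before every run one new shared state, with new local states and empty relations. Truth at the old points is unchanged. A frame with *uis* keeps all its properties from Definition 2. Any synchronous frame acquires *uis*, stays synchronous, and keeps *pr* if it had it. This operation commutes with the quotients defined next.

### 2.3 Interaction up to Renaming

A *renaming* of $\mathcal P$ consists of a permutation of $R$ and a permutation of $D$, both written $g$, such that:

- $g$ fixes every $I(c)$;
- $(r,n)\sim_i(r',n')$ iff $(gr,n)\sim_i(gr',n')$;
- $I(P,(gr,n))$ is the image of $I(P,(r,n))$ under $g$.

For a group $\Gamma$ of renamings, the frame $\mathcal P/\Gamma$ has the orbits $[r]$ as its runs, and
$$([r],n)\sim_i([r'],n')\quad\text{iff}\quad(r,n)\sim_i(gr',n')\text{ for some }g\in\Gamma .$$
This is a well-defined equivalence relation because $\Gamma$ is a group that preserves $\sim_i$.

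**Definition 3.** *A QIS $\mathcal P$ belongs to a class $\mathcal C$ of frames* up to renaming *if some quotient $\mathcal P/\Gamma$ is isomorphic to a member of $\mathcal C$. The class of these QIS is $\mathrm{Ren}(\mathcal C)$.*

Taking $\Gamma$ trivial shows that $\mathrm{Ren}(\mathcal C)$ contains every QIS whose frame is in $\mathcal C$.

For the example in the introduction, suppose the runs are closed under all permutations of $D$ that fix the constants. Let the agent observe a database $o_n$ at time $n$. Let its local state be $o_n$ together with the isomorphism types of $o_0,\dots,o_n$. In the quotient, two points are indistinguishable exactly when their lists of isomorphism types agree. So the quotient is synchronous and has perfect recall.

Call a sentence *prime* if it is atomic or begins with $\forall$. Every sentence is a propositional temporal-epistemic formula over prime sentences. A *propositional model* is a frame with an arbitrary valuation of the prime sentences. We write $p\Vdash\theta$ for truth in such a model.

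**Lemma 1.** *There is a propositional model on $\mathcal P/\Gamma$ such that, for every sentence $\theta$, $([r],n)\Vdash\theta$ iff $(\mathcal P,(r,n))\models\theta$.*

**Proof.** By induction, a formula holds at $(r,n)$ under $\sigma$ iff it holds at $(gr,n)$ under $g\sigma$. So the truth of a sentence depends only on the orbit, and this defines the valuation. The quotient map commutes with $+1$ and sends each $\sim_i$-class onto a $\sim_i$-class. The claim follows by induction on the propositional structure of $\theta$. □

## 3. Axiomatisations

The propositional base system $\mathrm{S5}^U_m$ has the tautologies, modus ponens, the S5 axioms and necessitation for each $K_i$, and the following temporal postulates:
$$\bigcirc(\phi\to\psi)\to(\bigcirc\phi\to\bigcirc\psi),\qquad\bigcirc\neg\phi\leftrightarrow\neg\bigcirc\phi,\qquad\phi\,\mathcal U\psi\leftrightarrow\psi\vee(\phi\wedge\bigcirc(\phi\,\mathcal U\psi)),$$
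$$\phi\Longrightarrow\bigcirc\phi,\qquad\chi\to\neg\psi\wedge\bigcirc\chi\Longrightarrow\chi\to\neg(\phi\,\mathcal U\psi).$$
Its epistemic and temporal parts are complete for $\mathrm{S5}_m$ and for linear temporal logic (LTL), respectively (Fagin et al., 1995).

A set $Ax$ of propositional schemes *axiomatises* a class $\mathcal C$ if $\mathrm{S5}^U_m+Ax$ proves exactly the propositional formulas valid on $\mathcal C$. Table 1 lists the axiomatisations of Halpern et al. (2004, Theorems 3.1 and 3.4–3.10). It uses these schemes:

- **PR:** $K_i\phi\wedge\bigcirc(K_i\psi\wedge\neg K_i\chi)\to\bar K_i(K_i\phi\;\mathcal U\,(K_i\psi\;\mathcal U\,\neg\chi))$
- **PRS:** $K_i\bigcirc\phi\to\bigcirc K_i\phi$
- **NL:** $K_i\phi\;\mathcal U\,K_i\psi\to K_i(K_i\phi\;\mathcal U\,K_i\psi)$
- **NLS:** $\bigcirc K_i\phi\to K_i\bigcirc\phi$

| $X$ | $Ax$ |
|---|---|
| any subset of {*sync, uis*} | none |
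| *pr*, with or without *uis* | PR |
| *pr, sync*, with or without *uis* | PRS |
| *nl* | NL |
| *nl, pr*; also *nl, pr, uis* if $m=1$ | PR, NL |
| *nl, sync* | NLS |
| *nl, pr, sync* | PRS, NLS |
| *nl, sync, uis*, with or without *pr* | PRS, NLS, $K_i\phi\leftrightarrow K_1\phi$ |

Table 1: Propositional axiomatisations of $\mathcal C^X_m$.

**Definition 4.** *The calculi $\mathrm Q^1(Ax)$ and $\mathrm Q^T(Ax)$ operate on formulas of $\mathcal L^1_m$ and $\mathcal L^T_m$, respectively. Each consists of:*

1. *all instances, in its language, of the axioms and rules of $\mathrm{S5}^U_m$;*
2. *the axiom $\forall x\phi\to\phi[x/t]$, and the rule $\phi\to\psi\Longrightarrow\phi\to\forall x\psi$ for $x$ not free in $\phi$;*
3. *the Barcan formula $\forall x\bigcirc\phi\to\bigcirc\forall x\phi$;*
4. *all instances of the schemes in $Ax$ obtained by substituting* sentences.

Our main results are as follows.

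**Theorem 1** (Lifting). *Let $\mathcal C$ be any class of frames, and let $Ax$ axiomatise $\mathcal C$. A formula of $\mathcal L^1_m$ is valid on $\mathrm{Ren}(\mathcal C)$ iff it is provable in $\mathrm Q^1(Ax)$.*

In particular, every row of Table 1 gives a complete monodic calculus with finitely many schemes.

**Theorem 2** (Unrestricted knowledge). *Suppose that $X$ contains sync but not both nl and uis, and let $Ax$ axiomatise $\mathcal C^X_m$. A formula of $\mathcal L^T_m$ is valid on $\mathrm{Ren}(\mathcal C^X_m)$ iff it is provable in $\mathrm Q^T(Ax)$.*

**Theorem 3** (Complexity). *For every class $\mathcal C$, satisfiability of monadic monodic sentences on $\mathrm{Ren}(\mathcal C)$ reduces in exponential time to propositional satisfiability on $\mathcal C$. For $\mathcal C=\mathcal C^X_m$ the former problem is:*

1. *EXPSPACE-complete if $X\subseteq\{sync,uis\}$;*
2. *3EXPTIME-complete if $m=1$, $pr\in X$ and $nl\notin X$;*
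3. *2EXPSPACE-complete if $m=1$ and $X$ contains nl together with pr or sync, and also for every $m$ if $\{nl,sync,uis\}\subseteq X$;*
4. *decidable but non-elementary if $m\ge2$, $X$ includes $\{pr\}$ or $\{nl,sync\}$, and $X$ does not contain both nl and uis.*

Soundness in Theorems 1 and 2 is immediate. The axioms in items 1–3 of Definition 4 are true in every QIS, and the rules preserve truth in a QIS. The axioms in item 4 are true on $\mathrm{Ren}(\mathcal C)$ by Lemma 1.

### 3.1 The Restriction to Sentences

A *clock system* is a QIS in which $(r,n)\sim_i(r',n')$ iff $n=n'$. Its frame has all four properties of Definition 2. The next argument adapts the two-variable encoding of Hodkinson et al. (2000), with runs in the place of the second variable.

**Proposition 1.** *Let $\mathcal K$ be a class of QIS that contains the clock systems. Suppose that, for agent 1, all one-variable instances of one of PR, PRS, NL, NLS are valid on $\mathcal K$. Then validity of one-variable monadic sentences on $\mathcal K$ is $\Pi^1_1$-hard.*

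**Proof.** Let $\mathbb T$ be a finite set of tiles, with $H,V\subseteq\mathbb T^2$ and $t_*\in\mathbb T$. We ask for a tiling of $\mathbb N^2$ that respects $H$ between adjacent columns, respects $V$ within columns, and has $t_*$ infinitely often in column 0. This problem is $\Sigma^1_1$-complete (Harel, 1985).

Treat tiles as letters, write $K$ for $K_1$, and put
$$H_t=\bigvee_{(t,t')\in H}t',\qquad \mathit{Tick}=K(e\wedge\bigcirc\neg e)\vee K(\neg e\wedge\bigcirc e).$$
Let $\theta$ be the conjunction of $\mathit{Tick}$, "exactly one tile holds", $\bigvee_{(t,t')\in V}(t\wedge\bigcirc t')$, $\exists xA(x)$, and
$$\forall x\Big[(A(x)\to\bigcirc A(x))\wedge\bar KB(x)\wedge K(B(x)\leftrightarrow\bigcirc B(x))\wedge\bigwedge_t\big(t\wedge A(x)\to K(B(x)\to H_t)\big)\Big].$$
We show that $\phi=GFt_*\wedge KG\theta$ is satisfiable on $\mathcal K$ iff a tiling exists.

Given a tiling, take a clock system whose runs and individuals are the natural numbers. Run $k$ carries column $k$, and $e$ holds at even times. On run $k$, let $A(a)$ hold iff $a=k$, and $B(a)$ iff $a+1=k$. Then $\phi$ holds at $(0,0)$.

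Conversely, let $\phi$ hold at $p$, and let $W$ be the $\sim_1$-class of $p$. We claim that one of the following holds at all points $w=u+n$ with $u\in W$, for all one-variable $\chi$:
$$\text{(i) }\bigcirc\bar K\chi\to\bar K\bigcirc\chi,\qquad\text{(ii) }\bigcirc K\chi\to K\bigcirc\chi .$$
PRS gives (i) and NLS gives (ii). For the other two schemes, assume by symmetry that $K(e\wedge\bigcirc\neg e)$ holds at $w$. Then $K(\neg e\wedge\bigcirc e)$ holds at $w+1$.

- Under PR, the premise of (i) gives some $v\sim_1w$ satisfying $K(e\wedge\bigcirc\neg e)\,\mathcal U\,\big(K(\neg e\wedge\bigcirc e)\,\mathcal U\,(\chi\wedge\neg e)\big)$. The alternation of $e$ forces $\chi$ at $v+1$.
- Under NL, the premise of (ii) implies that every $v\sim_1w$ satisfies $Ke\;\mathcal U\,K(\chi\wedge\neg e)$. Again $\chi$ holds at $v+1$.

Now fix $u\in W$ and $N\in\mathbb N$, and let $t_n$ be the tile at $u+n$. Assign to $x$ an individual in $A$ at $u$. Then $K(B(x)\to H_{t_n})$ holds at each $u+n$. We find $u'\in W$ such that $H_{t_n}$ holds at $u'+n$ for all $n\le N$.

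In case (i), put $\chi_N=B(x)\wedge H_{t_N}$ and $\chi_n=B(x)\wedge H_{t_n}\wedge\bigcirc\chi_{n+1}$. By downward induction, using $K(B(x)\leftrightarrow\bigcirc B(x))$, the formula $\bar K\chi_n$ holds at $u+n$. Take for $u'$ a witness to $\bar K\chi_0$. In case (ii), $K\bigcirc^n(B(x)\to H_{t_n})$ holds at $u$. Take any $u'\in W$ satisfying $B(x)$; it satisfies $B(x)$ for ever.

Starting from $p$ and iterating, we tile arbitrarily large squares whose first column is that of $p$. König's lemma gives the required tiling. □

If $X$ contains *pr* or *nl*, the QIS with frames in $\mathcal C_m^X$ satisfy the hypothesis. Their monodic validities are therefore not recursively enumerable, contrary to Theorem 2 of Belardinelli and Lomuscio (2012).

No other class of QIS can repair those calculi. They are sound for clock systems, so if one were sound and complete for some class, it would remain so after the clock systems were added. Proposition 1 would then apply.

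## 4. The Completeness Proof

This section contains the part of the proof common to both languages. Let $\vdash$ denote provability in the relevant calculus. It suffices to satisfy every consistent sentence, so fix a sentence $\phi$, of depth $d$.

Let $Con$ be a finite non-empty set of constants that includes those of $\phi$. Let $x$ be a variable not in $\phi$. Let $\Sigma$ consist of the subformulas of $\phi$ with at most one free variable, that variable being renamed to $x$.

A *type* is any subset $q\subseteq\Sigma$, and $N$ is the number of types. Put
$$q(x)=\bigwedge_{\psi\in q}\psi\wedge\bigwedge_{\psi\in\Sigma\setminus q}\neg\psi,\qquad E_q=\exists x\,q(x).$$
A point $p$ of a propositional model determines
$$T(p)=\{q\mid p\Vdash E_q\},\qquad q_c(p)=\{\psi\in\Sigma\mid p\Vdash\psi[x/c]\}\quad(c\in Con).$$

We write $q\Rightarrow q'$ if the following hold for all $\bigcirc\alpha$ and $\alpha\,\mathcal U\beta$ in $\Sigma$:

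- $\bigcirc\alpha\in q$ iff $\alpha\in q'$;
- $\alpha\,\mathcal U\beta\in q$ iff either $\beta\in q$, or $\alpha\in q$ and $\alpha\,\mathcal U\beta\in q'$.

The first constraints, for all types and all $c\in Con$, are
$$\text{(T0) }q(c)\to E_q,\qquad\text{(T1) }E_q\to\bigcirc\bigvee_{q':\,q\Rightarrow q'}E_{q'},\qquad\text{(T2) }\bigcirc E_{q'}\to\bigvee_{q:\,q\Rightarrow q'}E_q .$$

Next fix $\alpha\,\mathcal U\beta\in\Sigma$. A type is *pending* if it contains $\alpha\,\mathcal U\beta$ but not $\beta$. We define sentences $\mu_j$ and $y^q_j$, for $j\le N$. Let $\mu_0=\top$. Let $y^q_0$ be $\top$ if $q$ is pending, and $\bot$ otherwise. For $j<N$, write $\mathsf{at}_j\,\psi$ for $\neg\mu_j\,\mathcal U\,(\mu_j\wedge\psi)$, and put
$$W^{qq'}_j=\exists x\,(q(x)\wedge\mathsf{at}_j\,q'(x)),\qquad J^{qq'}_j=\exists x\,(q(x)\wedge\bigcirc\mathsf{at}_j\,q'(x)),$$
$$\ell^q_j=y^q_j\wedge\bigvee_{q'}\big(J^{qq'}_j\wedge\bigcirc\mathsf{at}_j\,\neg y^{q'}_j\big),\qquad\mu_{j+1}=\mu_j\wedge\bigvee_q\ell^q_j,\qquad y^q_{j+1}=y^q_j\wedge\neg\ell^q_j .$$

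At stage $j$ we look only at the times where $\mu_j$ holds. The sentence $y^q_j$ says that $q$ is still suspected of trapping its individuals among pending types. The sentence $\ell^q_j$ says that $q$ *leaks*: one of its individuals has an unsuspected type at the next such time. The following stage keeps only the times of leaks, and clears the types that leak.

For every $\alpha\,\mathcal U\beta\in\Sigma$, all $j<N$ and all types, we add the constraints

- (T3) $J^{qq'}_j\to\bigvee_{q'':\,q\Rightarrow q''}\bigcirc W^{q''q'}_j$,
- (T4) $W^{qq'}_j\to E_q\wedge\big((\mu_j\wedge[q=q'])\vee(\neg\mu_j\wedge J^{qq'}_j)\big)$,
- (T5) $\mu_j\wedge y^q_j\wedge E_q\to F\mu_{j+1}$.

Here $[q=q']$ is $\top$ if $q=q'$, and $\bot$ otherwise.

**Lemma 2.** *The sentences (T0)–(T5) are provable without using $Ax$.*

**Proof.** We use the following principle. Let $\chi,\chi_1,\dots,\chi_k$ have at most $x$ free, and let the $\chi_l$ be theorems. Regard their maximal atomic, quantified or epistemic subformulas as letters. If $G\bigwedge_l\chi_l\to\chi$ is then valid in LTL, we have $\vdash\chi$. Indeed, substituting into an LTL derivation produces only formulas of our language.

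(T0) is existential introduction. In LTL, exactly one formula $q(x)$ holds at each position, and $q(x)\wedge\bigcirc q'(x)$ is contradictory unless $q\Rightarrow q'$. Together with existential introduction and the unfolding of $\mathcal U$, this proves (T1), (T3) and (T4) with the leading $\exists x$ of the antecedent omitted. The quantifier rule restores it.

In the same way, $\vdash\bigcirc q'(x)\to\bigvee_{q\Rightarrow q'}E_q$. The Barcan formula gives $\vdash\bigcirc E_{q'}\to\exists x\bigcirc q'(x)$, and (T2) follows.

For (T5) it suffices to prove $\mu_j\wedge y^q_j\wedge q(x)\to F\mu_{j+1}$. We apply the principle with all the theorems
$$q'(x)\wedge\bigcirc\mathsf{at}_i\,q''(x)\to J^{q'q''}_i\qquad(i\le j).$$
Take an infinite word on which these hold everywhere. Suppose that $\mu_j\wedge y^q_j\wedge q(x)\wedge G\neg\mu_{j+1}$ holds at position 0. Let $q_k$ be the type such that $q_k(x)$ holds at position $k$. Call $k$ *$i$-suspect* if $y^{q_k}_i$ holds at $k$. The displayed theorems and the definition of $\ell_i$ give:

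> (∗) If $k$ is $i$-suspect and $\ell^{q_k}_i$ fails at $k$, then the next $\mu_i$-position after $k$, if there is one, is $i$-suspect.

We show, by downward induction on $i\le j$, that every $\mu_i$-position is $i$-suspect. Position 0 is an $i$-suspect $\mu_i$-position. Let $k$ be any such position. If $\mu_{i+1}$ fails at $k$, then no $\ell^{q'}_i$ holds there. Otherwise $i<j$, and $k$ is $(i+1)$-suspect by the induction hypothesis, so $\ell^{q_k}_i$ fails at $k$. In both cases (∗) carries us to the next $\mu_i$-position.

For $i=0$ we conclude that $(\alpha\,\mathcal U\beta)\wedge\neg\beta$ holds at every position. This is impossible. □

Fix a point $p$ of a propositional model. A *node* is a pair $(n,q)$ with $q\in T(p+n)$. There is an edge from a node $(n,q)$ to a node $(n+1,q')$ if $q\Rightarrow q'$. A *thread from $p$* is a sequence of types $q_n\in T(p+n)$ such that, for all temporal formulas in $\Sigma$:

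- $\bigcirc\alpha\in q_n$ iff $\alpha\in q_{n+1}$;
- $\alpha\,\mathcal U\beta\in q_n$ iff, for some $k\ge n$, we have $\beta\in q_k$ and $\alpha\in q_l$ for $n\le l<k$.

**Lemma 3.** *If (T0)–(T5) hold at $p+n$ for all $n$, then every node lies on a thread from $p$.*

**Proof.** We refer to $p+n$ as time $n$. By (T1) every node has a successor. By (T2) every node at a positive time has a predecessor.

Fix $\alpha\,\mathcal U\beta\in\Sigma$. Call a node *dead* if all nodes reachable from it, itself included, have pending types. Suppose there is a dead node at time $n_0$. Successors of dead nodes are dead, so there is a dead node at every time $n\ge n_0$.

First we observe that $J_j$ reports real paths. Suppose that $(n,q)$ is a node, that $J^{qq'}_j$ holds at $n$, and that $n'$ is the first $\mu_j$-time after $n$. Then there is a path from $(n,q)$ to $(n',q')$. Indeed, (T3) and (T4) give a successor $(n+1,q'')$ with $W^{q''q'}_j$ true at $n+1$. If $n'=n+1$, then (T4) gives $q''=q'$. Otherwise it gives $J^{q''q'}_j$ at $n+1$, and we use induction on $n'-n$.

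We now prove the following for all $j\le N$:

> $\mu_j$ holds infinitely often, and $y^q_j$ holds at time $n$ for every dead node $(n,q)$.

This is clear for $j=0$. Assume it for some $j<N$. At each $\mu_j$-time $n\ge n_0$ we can apply (T5) to a dead node. Hence $\mu_{j+1}$ holds infinitely often. Next, let $(n,q)$ be dead. If $\ell^q_j$ held at $n$, the observation would give a path to a node $(n',q')$ with $y^{q'}_j$ false at $n'$. That node would be dead, contradicting the induction hypothesis. So $y^q_{j+1}$ holds at $n$.

Take a $\mu_N$-time $n\ge n_0$, and let $Y_j$ be the set of types $q$ for which $y^q_j$ holds at $n$. All of $\mu_1,\dots,\mu_N$ hold at $n$, so
$$Y_0\supsetneq Y_1\supsetneq\dots\supsetneq Y_N .$$
As there are $N$ types, $Y_N$ is empty. But it contains the type of a dead node at time $n$. This contradiction shows that there are no dead nodes.

Given any node, extend it backwards to time 0. Extend it forwards by taking the $\mathcal U$-formulas of $\Sigma$ in rotation, each time making at least one step and reaching a type that is not pending for that formula. If there are no such formulas, extend it arbitrarily. By the definition of $\Rightarrow$, the resulting infinite path is a thread. □

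Let $\Xi$ be the conjunction of (T0)–(T5) and of finitely many further provable sentences, which Section 5 specifies for each language. Put
$$\Theta_0=G\,\Xi,\qquad\Theta_{k+1}=G\bigwedge_iK_i\Theta_k .$$
In a propositional model, each $\Theta_k$ persists along runs. If $\Theta_{k+1}$ holds at $p$, then $\Theta_k$ holds at every $p'\sim_ip$, including $p$. A point is *good* if it satisfies $\Theta_0$.

**Lemma 4.** *If $\phi$ is consistent and $Ax$ axiomatises $\mathcal C$, then $p_0\Vdash\phi\wedge\Theta_d$ for some point $p_0$ of a propositional model on a frame in $\mathcal C$.*

**Proof.** Otherwise $\mathrm{S5}^U_m+Ax$ proves $\neg(\phi\wedge\Theta_d)$, with prime sentences treated as letters. Substituting them back gives a derivation consisting of sentences, so $\vdash\neg(\phi\wedge\Theta_d)$. But $\vdash\Theta_d$ by necessitation, and hence $\vdash\neg\phi$. □

Our domain will be the disjoint union $D=D_0\cup Con$, with $D_0$ countably infinite. In any propositional model we can choose maps $\tau_p:D\to T(p)$, for all good points $p$, such that:

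- (A) $\tau_p(c)=q_c(p)$ for $c\in Con$;
- (B) every type in $T(p)$ is the image of infinitely many elements of $D_0$;
- (C) for each $a\in D$, the sequence $\tau_p(a),\tau_{p+1}(a),\dots$ is a thread from $p$.

To do so, apply Lemma 3 at the first good point of each run that has one. Choose one thread through each of the countably many nodes, and distribute $D_0$ among these threads in infinite parts. The sequence $q_c(p+n)$ is a thread by (T0) and the propositional truth conditions.

It remains to connect the runs. Suppose that every point $p$ of a frame $\mathcal F$ carries a first-order structure $M_p$ on $D$. Each $c\in Con$ denotes itself, and all other constants denote one fixed member of $Con$. Let $\mathrm{Sym}$ be the group of permutations of $D$ that fix $Con$ pointwise. Suppose also that we are given functions $v_{p,i}$ on $D_0$, called *views*, such that

- (V) if $p\sim_ip'$, then $v_{p,i}=v_{p',i}\circ\pi$ for some $\pi\in\mathrm{Sym}$.

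We define a QIS $\mathcal P$ whose runs are the pairs $(r,\pi)$ with $\pi\in\mathrm{Sym}$. For $p=(r,n)$, we write $(p,\pi)$ for the point at time $n$ on $(r,\pi)$. Put
$$(p,\pi)\sim_i(p',\pi')\ \text{ iff }\ p\sim_ip'\text{ and }v_{p,i}\circ\pi=v_{p',i}\circ\pi',$$
$$\vec a\in I(P,(p,\pi))\ \text{ iff }\ M_p\models P[\pi\vec a].$$

**Lemma 5.** *The $\sim_i$-class of $(p,\pi)$ projects onto the $\sim_i$-class of $p$, and $\mathcal P\in\mathrm{Ren}(\{\mathcal F\})$.*

**Proof.** The first claim follows from (V). Let $g\in\mathrm{Sym}$ act on $D$ as itself, and on runs by $(r,\pi)\mapsto(r,\pi g^{-1})$. These maps form a group of renamings whose orbits correspond to the runs of $\mathcal F$. By the first claim, the quotient is isomorphic to $\mathcal F$. □

## 5. Dealing with each Language

A *state description* is a tuple $s=(T,(q_c)_{c\in Con})$, consisting of a set of types and one type for each constant. Put
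$$\alpha_s=\bigwedge_{q\in T}E_q\wedge\bigwedge_{q\notin T}\neg E_q\wedge\bigwedge_{c\in Con}q_c(c).$$
A point $p$ of a propositional model satisfies $\alpha_s$ iff $s$ is $s(p)=(T(p),(q_c(p))_c)$.

### 5.1 The Language $\mathcal L^1_m$

For every $\chi\in\Sigma$ whose main operator is modal, introduce a *surrogate* predicate $P_\chi$. It is unary if $x$ is free in $\chi$, and a letter otherwise. Let $\bar\psi$ result from $\psi$ by replacing its outermost modal subformulas with their surrogates, applied to the appropriate variable.

In a first-order structure $M$ for the enlarged signature, the type of an element $b$ is $\{\psi\in\Sigma\mid M\models\bar\psi[b]\}$. A state description $s$ is *realisable* if, in some $M$, the types of the elements are exactly those in $T$ and each $c$ has type $q_c$.

Write $q\approx_iq'$ if $q$ and $q'$ contain the same formulas of the form $K_i\alpha$. The remaining conjuncts of $\Xi$ are:

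- (R) $\neg\alpha_s$, for each unrealisable $s$;
- (K0) $\neg E_q$, if $K_i\alpha\in q$ and $\alpha\notin q$;
- (K1) $E_q\to K_i\bigvee\{E_{q'}\mid q'\approx_iq\}$;
- (K2) $E_q\to\bar K_i\bigvee\{E_{q'}\mid q'\approx_iq,\ \alpha\notin q'\}$, if $K_i\alpha\in\Sigma\setminus q$.

These are provable without $Ax$. For (R), Gödel's completeness theorem gives a refutation of the first-order sentence saying that $s$ is realised. Replacing each $P_\chi(t)$ by $\chi[x/t]$ turns it into a monodic refutation of $\alpha_s$. If we replace every $E_q$ by $q(x)$ in (K0)–(K2), we obtain instances of $\mathrm{S5}_m$ validities. The quantifiers are then introduced as in Lemma 2.

Take a propositional model with $p_0\Vdash\phi\wedge\Theta_d$, and maps $\tau_p$ satisfying (A)–(C).

*Structures.* If $p$ is good, then $s(p)$ is realised in a countable structure $M$, by (R). By (A) and (B), there is a surjection from $D$ onto $M$ that preserves the constants in $Con$ and sends each $a$ to an element of type $\tau_p(a)$. Let $M_p$ be the pullback of $M$ along this map. As the language has no equality, each $a$ has type $\tau_p(a)$ in $M_p$. At the other points, $M_p$ is arbitrary.

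*Views.* If all points in the $\sim_i$-class of $p$ are good, let $v_{p,i}(a)$ be the $\approx_i$-class of $\tau_p(a)$. Otherwise let $v_{p,i}$ be a fixed constant function.

If $p\sim_ip'$ in a class of good points, then the two views have the same range, by (K1). All their fibres are countably infinite, by (B). This gives (V), and the following stronger property for such classes:

- (V′) if $a,b\in D_0$ and $v_{p,i}(\pi a)=v_{p',i}(b)$, then $(p,\pi)\sim_i(p',\pi')$ for some $\pi'$ with $\pi'a=b$.

Let $\mathcal P$ be the resulting QIS.

**Lemma 6.** *Let $\psi$ be a subformula of $\phi$ of depth at most $k$, and let $p\Vdash\Theta_k$. For all $\pi$ and $\sigma$,*
$$(\mathcal P,(p,\pi),\sigma)\models\psi\quad\text{iff}\quad M_p\models\bar\psi[\pi\sigma].$$

**Proof.** We use induction on $\psi$. Atoms, connectives and quantifiers are immediate.

Let the main operator of $\psi$ be modal, let $y$ be its free variable, and put $a=\sigma(y)$. If $\psi$ is a sentence, choose $y$ arbitrarily. Renaming $y$ to $x$ tacitly, the right-hand side says that $\psi\in\tau_p(\pi a)$. The same reading applies to the immediate subformulas of $\psi$. The temporal cases therefore follow from (C), since $\Theta_k$ persists along the run.

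Let $\psi=K_i\alpha$. All points $p'\sim_ip$ satisfy $\Theta_{k-1}$. By the induction hypothesis, we must show that
$$K_i\alpha\in\tau_p(\pi a)\quad\text{iff}\quad\alpha\in\tau_{p'}(\pi'a)\text{ for all }(p',\pi')\sim_i(p,\pi).$$

If $a=c\in Con$, then by (A) and Lemma 5 both sides say that $p\Vdash K_i\alpha[x/c]$.

Suppose that $a\in D_0$. If $K_i\alpha\in\tau_p(\pi a)$ and $(p',\pi')\sim_i(p,\pi)$, then $\tau_{p'}(\pi'a)\approx_i\tau_p(\pi a)$. So $\tau_{p'}(\pi'a)$ contains $K_i\alpha$, and by (K0) it contains $\alpha$.

If $K_i\alpha\notin\tau_p(\pi a)$, then (K2) gives $p'\sim_ip$ and $q'\in T(p')$ with $q'\approx_i\tau_p(\pi a)$ and $\alpha\notin q'$. By (B), $q'=\tau_{p'}(b)$ for some $b\in D_0$. Now (V′) supplies a point $(p',\pi')\sim_i(p,\pi)$ with $\alpha\notin\tau_{p'}(\pi'a)$. □

**Proof of Theorem 1.** Let $\phi$ be consistent, and start from the model of Lemma 4. Since $p_0\Vdash\phi$, we have $\phi\in q_c(p_0)$ for $c\in Con$. Hence $M_{p_0}\models\bar\phi$. By Lemma 6, $\phi$ holds at $(p_0,\mathrm{id})$. By Lemma 5, $\mathcal P\in\mathrm{Ren}(\mathcal C)$. □

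In this system, a local state consists of a local state of the propositional frame and at most $|\Sigma|$ bits for each individual.

### 5.2 The Language $\mathcal L^T_m$

Now we replace only the outermost *temporal* subformulas by surrogates, and write $\tilde\psi$ for the result.

An *epistemic model* is a Kripke model with $m$ equivalence relations, a constant domain and rigid constants. We use the standard fact that every sentence consistent with classical quantification theory plus $\mathrm{S5}_m$ has an epistemic model with countably many worlds and individuals. The Barcan formula for $K_i$ is derivable in that calculus. See Hughes and Cresswell (1996), and Belardinelli and Lomuscio (2009) for several agents.

At a world $w$ of an epistemic model for the surrogate signature, elements have types, defined through $\tilde\psi$. So $w$ has a state description $s(w)$. For worlds, and for points of propositional models, define the *$k$-descriptions*
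$$\delta_0(w)=s(w),\qquad\delta_{k+1}(w)=\big(s(w),(\{\delta_k(w')\mid w'\sim_iw\})_{i\le m}\big).$$
For each $k$ there are finitely many possible $k$-descriptions. The description $\delta=(s,S_1,\dots,S_m)$ is expressed by the sentence
$$\alpha_\delta=\alpha_s\wedge\bigwedge_i\Big(\bigwedge_{\delta'\in S_i}\bar K_i\alpha_{\delta'}\wedge K_i\bigvee_{\delta'\in S_i}\alpha_{\delta'}\Big).$$
The remaining conjuncts of $\Xi$ are now

- (R′) $\neg\alpha_\delta$, for each $(2d+1)$-description $\delta$ that belongs to no world of any countable epistemic model.

They are provable, by the completeness fact above and substitution for the surrogates.

To place epistemic models on the frame, we first unfold it. The *incidence graph* of a frame has as vertices the points and the $\sim_i$-classes, the latter tagged with their agent. Each point is joined to the classes that contain it. The *distance* between two points is the least number of classes on a path between them.

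**Lemma 7.** *Let $\mathcal F$ be a synchronous frame with a run $r_0$. There are a synchronous frame $\mathcal F^*$, whose runs are finite sequences, and a map $\lambda$ from its runs to those of $\mathcal F$ with $\lambda(\langle\rangle)=r_0$, such that:*

1. *$\mathcal F^*$ has pr if $\mathcal F$ does, and likewise for nl;*
2. *the map $(u,n)\mapsto(\lambda u,n)$ sends each $\sim_i$-class onto a $\sim_i$-class, with infinite fibres;*
3. *the incidence graph of $\mathcal F^*$ is a forest, and connected points $(u,n)$ and $(u',n)$ are at distance at most $|u|+|u'|$.*

**Proof.** The runs are the finite sequences of triples $(i,r,k)$, with $i$ an agent, $r$ a run of $\mathcal F$ and $k\in\mathbb N$, in which consecutive triples have different agents. For non-empty $u$, let $\lambda u$ be the run in its last triple.

If $u$ does not end with a triple for agent $i$, then $u$ and all its extensions $u\cdot(i,r,k)$ form an *$i$-cluster*. For each $i$, these clusters partition the runs. The incidence graph of runs and clusters is a tree. Put $(u,n)\sim_i(u',n')$ iff $u$ and $u'$ lie in one $i$-cluster and $(\lambda u,n)\sim_i(\lambda u',n')$.

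Item 1 holds because clusters do not depend on time. Item 2 holds because each cluster has infinitely many runs over every $r$.

For item 3, consider a walk in the incidence graph of $\mathcal F^*$ that never immediately retraces an edge. It stays at one time, so consecutive points lie on different runs. Consecutive classes share a point, so they belong to different agents. Its image in the tree of runs and clusters therefore never retraces an edge either. So the image is the unique path between its ends, and both claims follow. □

Let $\phi$ be consistent. Take the model of Lemma 4, with $p_0$ on the run $r_0$, and pull its valuation back to $\mathcal F^*$. By item 2 this preserves $\Vdash$. From now on we work in $\mathcal F^*$, with $p_0$ on the run $\langle\rangle$ and with maps $\tau_p$ satisfying (A)–(C).

Call a point $(u,n)$ *$k$-relevant* if it satisfies $\Theta_k$ and $|u|\le d-k$. Then $p_0$ is $d$-relevant. If $p$ is $k$-relevant, then it is 0-relevant and $p+1$ is $k$-relevant. If also $k\ge1$, then every $p'\sim_ip$ is $(k-1)$-relevant.

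Consider a component of the incidence graph that contains a 0-relevant point $o$. By item 3, all its 0-relevant points lie within distance $2d$ of $o$. By (R′), we can choose a countable epistemic model $\mathcal N$ and a world $h(o)$ with the same $(2d+1)$-description as $o$.

We may assume that $\mathcal N$ has domain $D$, that each $c\in Con$ denotes itself, and that every type occurring at a world is had there by infinitely many elements of $D_0$. To arrange this, pull $\mathcal N$ back along a map from $D$ that preserves constants and sends infinitely many elements of $D_0$ to each individual.

We extend $h$ outwards from $o$, so that it preserves $\delta_{2d+1-j}$ at distance $j$. Let $p$ be at distance $j\le2d$. Let $B$ be its $\sim_i$-class, and suppose that $p$ was not reached through $B$. Then $B$ and the $\sim_i$-class $B'$ of $h(p)$ exhibit the same $(2d-j)$-descriptions. By item 2, each of these occurs infinitely often in $B$, while $B'$ is countable. So we can map $B\setminus\{p\}$ *onto* $B'$, preserving $\delta_{2d-j}$. The choices never conflict, because the graph is a forest.

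Do this in every component that has a 0-relevant point, and write $\mathcal N_p$ for the model chosen in the component of $p$. Then $s(h(p))=s(p)$ wherever $h$ is defined. For 0-relevant $p$, the map $h$ sends the $\sim_i$-class of $p$ onto that of $h(p)$.

If $p$ is good and $h(p)$ is defined, use (A) and (B) to choose $\beta_p\in\mathrm{Sym}$ such that each $\beta_p(a)$ has type $\tau_p(a)$ at $h(p)$. Let $M_p$ be the pullback along $\beta_p$ of the structure at $h(p)$. At the other points, let $\beta_p$ be the identity and let $M_p$ be arbitrary. Take $v_{p,i}$ to be the restriction of $\beta_p$ to $D_0$. Condition (V) clearly holds. Let $\mathcal P$ be the resulting QIS.

**Lemma 8.** *Let $\psi$ be a subformula of $\phi$ of depth at most $k$, and let $p$ be $k$-relevant. For all $\pi$ and $\sigma$,*
$$(\mathcal P,(p,\pi),\sigma)\models\psi\quad\text{iff}\quad(\mathcal N_p,h(p),\beta_p\pi\sigma)\models\tilde\psi .$$

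**Proof.** We use induction on $\psi$. The classical cases are immediate. If at most $y$ is free in $\psi$, the right-hand side says that $\psi[y/x]\in\tau_p(\pi\sigma(y))$. So the temporal cases follow from (C).

Let $\psi=K_i\alpha$, with any number of free variables. The points related to $(p,\pi)$ are the $(p',\pi')$ with $p'\sim_ip$ and $\beta_{p'}\pi'=\beta_p\pi$. There is exactly one for each such $p'$, and each $p'$ is $(k-1)$-relevant. By the induction hypothesis, the left-hand side says that $\tilde\alpha$ holds under $\beta_p\pi\sigma$ at all the worlds $h(p')$. These worlds form the $\sim_i$-class of $h(p)$. □

**Proof of Theorem 2.** Since $\phi\in q_c(p_0)$, the sentence $\tilde\phi$ holds at $h(p_0)$. By Lemma 8, $\phi$ is satisfied in $\mathcal P$. By Lemmas 5 and 7, $\mathcal P\in\mathrm{Ren}(\mathcal C^{X\setminus\{uis\}}_m)$. If $uis\in X$, then $nl\notin X$, and we add an initial state as in Remark 1. □

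## 6. Decidability and Complexity

Let $\phi$ be a monodic sentence, with $\Xi$ as in Section 5.1. For every class $\mathcal C$:

> $\phi$ is satisfiable on $\mathrm{Ren}(\mathcal C)$ iff $\phi\wedge\Theta_d$ has a propositional model on a frame in $\mathcal C$.

One direction is the construction of Section 5.1. The other follows from Lemma 1, since $\Theta_d$ is true in every QIS. So decidability transfers to any set of monodic sentences for which realisability of state descriptions is decidable.

### 6.1 Upper Bounds

Let $\phi$ be monadic as well. There are $2^{O(|\phi|)}$ types. Replace prime sentences by letters. Name each $\mu_j$ and $y^q_j$ by a new letter, and add its defining equivalence to $\Xi$. The definitions refer only to the present and future of the same run, so the new letters have their intended values at good points. All of $\Xi$ except (R) now has exponential size.

A realisable description is realised in a structure of size $2^{O(|\phi|)}$, since we may identify elements that satisfy the same unary predicates. Realisability is therefore decidable in nondeterministic exponential time.

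The Cook–Levin construction then gives a Boolean formula of exponential size in the sentences $E_q$, the sentences $\psi[x/c]$ and some auxiliary letters. The auxiliary letters can be set to make it true exactly when the description is realisable. We use this formula in place of (R).

Finally, $\Theta_d$ contains $m^d$ copies of $\Xi$. This proves the reduction in Theorem 3.

In the four cases of that theorem, the propositional problem is, respectively, in PSPACE, in 2EXPTIME, in EXPSPACE, and decidable but non-elementary (Halpern et al., 2004, Table 1). This gives all the upper bounds. It also gives the lower bound in case 4, because by Lemma 1 the classes $\mathcal C$ and $\mathrm{Ren}(\mathcal C)$ satisfy the same propositional formulas.

### 6.2 Lower Bounds

Case 1 is EXPSPACE-hard already for one-variable formulas without knowledge (Hodkinson, Kontchakov, Kurucz, Wolter, & Zakharyaschev, 2003). For cases 2 and 3 we use the yardstick method of Halpern and Vardi (1989). The quantifier lengthens the yardstick by one exponential.

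**Lemma 9.** *Let $L=2^n\cdot2^{2^n}$. There are one-variable monadic temporal sentences $\mathit{Yard}$ and $z$, of size polynomial in $n$, with the following property. If $G\,\mathit{Yard}$ holds at a point $p$ of a QIS, then $\{k\mid z\text{ holds at }p+k\}$ is a residue class modulo $L$. Every residue class can be obtained on a domain of size $2^n$.*

**Proof.** Let letters $\kappa_1,\dots,\kappa_n$ encode an address. Let $\mathit{first}$ and $\mathit{last}$ say that it is $0$ and $2^n-1$, respectively. With a further letter $b$, put
$$eq(x)=\bigwedge_j(C_j(x)\leftrightarrow\kappa_j),\qquad\mathit{ones}=b\,\mathcal U\,(b\wedge\mathit{last}),\qquad z=\mathit{first}\wedge\mathit{ones},$$
$$b^+=\exists x\,\big(eq(x)\wedge\bigcirc(\neg eq(x)\,\mathcal U\,(eq(x)\wedge b))\big).$$
The sentence $\mathit{Yard}$ says that the address increases by one modulo $2^n$ at the next step, and that
$$\exists x\,eq(x)\ \wedge\ \forall x\bigwedge_j(C_j(x)\leftrightarrow\bigcirc C_j(x))\ \wedge\ \big(b^+\leftrightarrow(b\leftrightarrow\neg(\mathit{last}\vee\bigcirc\mathit{ones}))\big).$$

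Under $G\,\mathit{Yard}$, the sentence $b^+$ gives the value of $b$ exactly $2^n$ steps later. Each complete block of addresses carries a number of $2^n$ bits, with the least significant bit last. The final conjunct increments this number from one block to the next. The sentence $z$ marks the start of each block consisting of ones, so it has period $L$. Shifting the evident periodic model gives every residue. □

Let $M$ be an alternating Turing machine all of whose computations halt. Suppose that it uses space at most $2^{2^n}$ on a given input, with $n$ polynomial in the input length. Such machines capture 3EXPTIME (Chandra, Kozen, & Stockmeyer, 1981), and the deterministic ones capture 2EXPSPACE. We assume that the initial state is existential, that each configuration has two moves, possibly equal, and that halting configurations repeat for ever.

Write a configuration as a word of length $L$ over an alphabet $\Delta$, beginning with a marker $\#$. The scanned cell carries the state and, if $M$ is not deterministic, a bit naming the next move. There is a function $f:\Delta^3\to2^\Delta$ with the following property. An infinite word that begins with the initial configuration and $\#$ is a computation iff
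$$s_{k+L+1}\in f(s_k,s_{k+1},s_{k+2})\quad\text{for all }k.\tag{1}$$

Treat the members of $\Delta$ as letters, and write $K$ for $K_1$. Let $\theta$ be the conjunction of:

1. $\mathit{Tick}\wedge\mathit{Yard}\wedge\bar Kz\wedge\bar K\bigcirc z$, with $\mathit{Tick}$ as in Proposition 1;
2. "exactly one $\gamma\in\Delta$ holds, it does not carry the rejecting state, and $K\gamma$ holds";
3. $\bigcirc z\to\bigvee_{\gamma_1,\gamma_2,\gamma_3}\Big(\gamma_1\wedge\bigcirc\gamma_2\wedge\bigcirc\bigcirc\big(\gamma_3\wedge\neg z\,\mathcal U\,(z\wedge\bigvee f(\gamma_1,\gamma_2,\gamma_3))\big)\Big)$;
4. $\bigcirc\gamma\to\bar K\bigcirc\gamma'$, whenever $\gamma$ carries a universal state and $\gamma'$ differs from it only in the bit.

Let $\mathit{Init}$ say that $z$ holds, that $\#$ and the input are spelled out from now with the head in its initial position and state, and that blanks follow up to the next $z$, where $\#$ holds. We claim that $\mathit{Init}\wedge KGK\theta$ is satisfiable iff $M$ accepts. In case 3 we take $M$ to be deterministic.

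Suppose that $M$ accepts. Take as runs the pairs consisting of a branch of an accepting computation tree and a residue modulo $L$, interpreted as in Lemma 9. Let $e$ hold at even times. For every agent, two points are indistinguishable iff they have the same time and the same letters of $\Delta$ so far. The sentence holds at the start of any run with residue 0. The frame has *sync*, *pr* and *uis*. It has *nl* too if $M$ is deterministic.

Conversely, let the sentence hold at $p$. By Lemma 1 we may work in the quotient, where $z$ retains its periodicity. Let $W$ be the $\sim_1$-class of $p$, and let $w=u+k$ with $u\in W$. Then $\theta$ holds at every $v\sim_1w$. By $\mathit{Tick}$, no such $v$ has $v+1\sim_1w$. Definition 2 therefore yields:

- under *pr*, every $v\sim_1u+k$ equals $u'+k$ for some $u'$ with $u'+j\sim_1u+j$ for all $j\le k$;
- under *nl*, $v\sim_1u+k$ implies $v+j\sim_1u+k+j$ for all $j$.

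The word spelled from any $u\in W$ satisfies (1). Under *pr*, choose $v\sim_1u+k+L+1$ satisfying $z$, and trace it back to $u'$. By Lemma 9, the preceding occurrence of $z$ on that run is at $u'+k+1$. Apply item 3 at $u'+k$. Under *nl*, choose $v\sim_1u+k$ satisfying $\bigcirc z$, and apply item 3 and Lemma 9 at $v$. In both cases item 2 transfers the letters to the run of $u$.

Hence the word of $p$ is a computation that does not reject. This settles the deterministic case.

In the alternating case we have *pr*. Consider the words of those $u\in W$ that share their first $L+1$ letters with $p$. They are computations that do not reject. By item 4 and *pr*, whenever one of them reaches a universal configuration, another has the same history and takes the other move. As all computations halt, $M$ accepts. This completes the proof of Theorem 3. □

## 7. Conclusions and Further Work

Whether the propositional theory of knowledge and time extends to the monodic language depends on what agents are required to remember. If the frame conditions hold up to renaming, every axiomatisation over $\mathrm{S5}^U_m$ lifts, and monadic satisfiability costs at most one more exponential. If one of the four standard interaction schemes is also imposed on formulas with a free variable, no class containing the clock systems is recursively axiomatisable.

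We have not treated common knowledge or branching time. The proof of Lemma 3 jumps from one marked time to the next along a single run, and a general transfer theorem for those operators would need a substitute for this step. Theorem 2 does not cover the asynchronous classes, or those combining no learning with a unique initial state. Model checking for agents with anonymised logs also remains to be studied.
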